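# A NECESSARY AND SUFFICIENT CONDITION FOR SMOOTH PASTING WITH $C^1$ PAYOFFS AND SMOOTH MARKOV DYNAMICS

Claude

*Autonomous unpublished manuscript*

Smooth pasting follows from the envelope theorem once the value function is known to be differentiable. This paper asks which stochastic processes guarantee that differentiability. We study discounted problems in $\mathbb R^d$ whose payoffs are bounded, with bounded and uniformly continuous gradients, and whose state depends smoothly on its initial value. For a strong Markov process, consider the closed convex cone generated by the directions in which the process leaves a given state. Smooth pasting in the direction $v$ holds for all such payoffs that make stopping optimal at that state if and only if $-v$ belongs to the cone. The value function is differentiable there for all such payoffs if and only if the cone is the whole space. The result covers every Lévy process, and it covers jump diffusions with smooth coefficients when the discount rate is large enough. Sufficiency extends to nonconcave control problems with arbitrary action sets, provided that the condition on the noise holds uniformly over controls.

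KEYWORDS: Envelope theorem, smooth pasting, differentiable value function, optimal stopping, Lévy process.

## 1. INTRODUCTION

MODELS OF INVESTMENT, exit, default, and price adjustment are commonly solved by requiring the value function to be tangent to the termination payoff where the decision maker acts.[1] Milgrom and Segal (2002, Corollary 6) explained this "smooth pasting" condition as an instance of their envelope theorem for arbitrary choice sets. Their argument assumes that the value function is differentiable, and that assumption can fail. For the perpetual put on an asset whose log price is a Lévy process, Alili and Kyprianou (2005) showed that it holds exactly when the price immediately falls below its starting point.

For general payoffs and several state variables, two approaches are available. The probabilistic approach obtains differentiability at a boundary point of the stopping region from the hypothesis that the process, started at that point, returns to the region at once (De Angelis and Peskir (2020)). This hypothesis concerns the solution, which is unknown. The analytic approach works from the primitives, but needs a generator with an elliptic structure.[2]

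The main result of this paper is a condition on the process alone that is both necessary and sufficient. It applies to strong Markov processes in $\mathbb R^d$ that depend smoothly on the initial state, with a sensitivity whose growth is offset by discounting. The payoffs range over the bounded functions with bounded and uniformly continuous gradients. Let $C(z)$ be the closed convex cone generated by the limiting directions of $Z_t-z$ as $t\downarrow0$, where $Z$ starts at $z$. Smooth pasting at $z$ in the direction $v$ holds in every problem that calls for stopping at $z$ if and only if $-v\in C(z)$. The value function is differentiable at $z$ in every problem if and only if $C(z)=\mathbb R^d$. No assumption is made about the shape of the stopping region, and the process need not have transition densities, symmetry, or a scaling property.

The reason for sufficiency is easiest to see in one dimension. A kink at $z$ is a tie between plans that attach different marginal values to the state. Follow the plan with the highest marginal value. By the envelope formula, its marginal value today is approximately the expectation of its marginal value a moment later. No plan that is optimal near $z$ has an appreciably higher marginal value, so there can be no appreciable chance of a lower one. But marginal values to the left of the kink are lower. Hence the state cannot move to the left. In several dimensions, exposed points of the set of marginal values play the role of the highest one. The argument uses no structure on the set of plans, so it also applies to control problems.

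Necessity requires a payoff under which stopping ties with a plan of waiting that has a different marginal value. The value of waiting itself depends on the payoff, and we obtain the tie from a fixed point theorem.

Section 2 proves these results. Section 3 applies them to Lévy processes, to stable processes in particular, to jump diffusions, and to dynamic programming without concavity. It includes an example showing that the one-dimensional criterion cannot be applied one projection at a time, even with infinitely differentiable payoffs. Section 4 states what remains open.

---

[1] See Dixit and Pindyck (1994) for economic applications and Peskir and Shiryaev (2006) for the mathematical theory.

[2] For jump processes, see Silvestre (2007), Caffarelli, Ros-Oton, and Serra (2017), and Ros-Oton and Weidner (2023). For one-dimensional diffusions, see Salminen and Ta (2013) and Strulovici and Szydlowski (2015). Further comparisons follow the individual results.

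## 2. GENERAL RESULTS

Fix a probability space with a right-continuous filtration and a discount rate $\rho>0$. There is a nonempty set of *controls* $a=(a_t)$, which take values in an arbitrary set $A$. A control and an initial state $z\in\mathbb R^d$ determine an adapted process $Z_t(z)$, right-continuous with left limits, such that $Z_0(z)=z$. We suppress its dependence on the control. A *plan* $x=(a,\tau)$ consists of a control and any stopping time $\tau\le\infty$. The objective and value functions are

$$
f(x,z)=E\Big[\int_0^\tau e^{-\rho t}\pi(a_t,Z_t(z))\,dt+e^{-\rho\tau}\Omega(Z_\tau(z))\Big],\qquad V(z)=\sup_x f(x,z).\tag{1}
$$

Here $\pi(a_t,y)$ is progressively measurable for each $y$, and terms discounted at an infinite time are zero. A plan is a function of the underlying randomness, so the same plan can be used at every initial state.

Let $\mathcal C$ be the class of bounded functions on $\mathbb R^d$ with bounded and uniformly continuous gradients. Throughout the paper we consider *$C^1$ payoffs*. By this we mean that $\Omega\in\mathcal C$ and that $\pi(a,\cdot)\in\mathcal C$, with bounds and a modulus of continuity that do not depend on the action. A subscript $z$ denotes a gradient, and $V'(z;v)=\lim_{\lambda\downarrow0}(V(z+\lambda v)-V(z))/\lambda$.

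Two assumptions are maintained in this section. Both are verified in each application.

ASSUMPTION A (Smooth dynamics): There are a constant $B$ and adapted right-continuous matrix processes $J_t(z)$ with the following properties. For every control, all $z$ and $h$, and every stopping time $\theta$, the difference $\Delta=Z_\theta(z+h)-Z_\theta(z)$ satisfies

$$
E\big[e^{-\rho\theta}|\Delta|^2\big]\le|h|^2,\qquad E\big[e^{-\rho\theta}|\Delta-J_\theta(z)h|^2\big]\le B^2|h|^4.\tag{2}
$$

For each $z$, uniformly over controls and stopping times $\theta\le r$,

$$
E\big[\min\{|Z_\theta(z)-z|,1\}+|J_\theta(z)-I|\big]\to0\quad\text{as } r\to0.\tag{3}
$$

ASSUMPTION B (Bellman's principle): For every control and initial state, $M_t=\int_0^te^{-\rho s}\pi(a_s,Z_s)\,ds+e^{-\rho t}V(Z_t)$ is a supermartingale.

We first show that the objective functions inherit the smoothness of the payoffs. A *modulus* is a continuous nondecreasing function $\omega$ such that $\omega(0)=0$, $\omega(r)\ge\min\{r,1\}$, and $\omega^2$ is concave. Given a modulus, say that a differentiable function $g$ is of *type* $(c_1,c_2)$ if

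$$
|g_z(y)|\le c_1,\qquad|g(y+h)-g(y)-g_z(y)\cdot h|\le c_2|h|\,\omega(|h|)\quad\text{for all } y,h.
$$

Every function in $\mathcal C$ has a type for some modulus. Conversely, type $(c_1,c_2)$ implies $|g_z(y+h)-g_z(y)|\le4c_2\,\omega(2|h|)$. To see this, compare the expansions among $y$, $y+h$, and $y+h+k$, where $|k|=|h|$.

LEMMA 1: *If $g$ is bounded and of type $(c_1,c_2)$, and $E[e^{-\rho\theta}]\le\delta\le1$, then $z\mapsto E[e^{-\rho\theta}g(Z_\theta(z))]$ is of type $\big(\delta^{1/2}c_1,\ \delta^{1/4}(c_2+(B+2)c_1)\big)$.*

PROOF: By (2) and the Cauchy–Schwarz inequality, $E[e^{-\rho\theta}|\Delta|]\le\delta^{1/2}|h|$. Rescaling $h$ toward zero gives the same bound for $E[e^{-\rho\theta}|J_\theta h|]$. Thus the linear function $h\mapsto E[e^{-\rho\theta}g_z(Z_\theta)\cdot J_\theta h]$ has norm at most $\delta^{1/2}c_1$. It approximates the increment of our function with an error of at most

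$$
c_2E\big[e^{-\rho\theta}|\Delta|\,\omega(|\Delta|)\big]+c_1\delta^{1/2}\min\{B|h|^2,2|h|\}.
$$

The second term is at most $c_1\delta^{1/2}(B+2)|h|\omega(|h|)$. For the first, bound $\omega^2$ by a tangent line at $|h|$, which has nonnegative slope and intercept. This gives $E[e^{-\rho\theta}\omega^2(|\Delta|)]\le\delta^{1/2}\omega^2(|h|)$. By Cauchy–Schwarz, the first term is at most $c_2\delta^{1/4}|h|\omega(|h|)$. *Q.E.D.*

The proof allows $g$ to be random. We can therefore apply it to the flow payoff at each time $t$, with $\delta=e^{-\rho t}$, and integrate. It follows that all the functions $f(x,\cdot)$ have a common type. In particular, $V$ is Lipschitz, and $M$ is bounded and right-continuous.

Since $V\ge\Omega$ and $f(x,z)=E[M_\tau-e^{-\rho\tau}(V-\Omega)(Z_\tau)]$, optional sampling gives, for any stopping time $\sigma$ and $\theta=\min\{\sigma,\tau\}$,

$$
f(x,z)\le E\big[M_\theta-e^{-\rho\theta}(V-\Omega)(Z_\theta)1_{\{\tau\le\sigma\}}\big],\qquad E[M_\theta]\le V(z).\tag{4}
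$$

Let $K(z)$ be the convex hull of all limits of $f_z(x_n,z)$ along sequences with $f(x_n,z)\to V(z)$. This set of marginal values is nonempty and compact. It contains $\Omega_z(z)$ when $V(z)=\Omega(z)$. The next lemma records the static envelope properties that we need.[3]

LEMMA 2: (i) *$V'(z;w)=\max_{p\in K(z)}p\cdot w$ for all $w$.*

(ii) *If $y_n\to z$ and $\lambda_n\downarrow0$, then*

$$
\limsup_n\frac{V(y_n+\lambda_nw)-V(y_n)}{\lambda_n}\le\max_{p\in K(z)}p\cdot w.
$$

(iii) *If also $\lambda_n/|y_n-z|\to0$ and $(y_n-z)/|y_n-z|\to u$, the maximum in* (ii) *can be restricted to those $p$ that maximize $p\cdot u$ on $K(z)$.*

PROOF: The common type of the objective functions implies

$$
V(z+h)\ge V(z)+q\cdot h-o(|h|)\quad\text{for all } q\in K(z).\tag{5}
$$

Choose $x_n$ within $\lambda_n^2$ of the optimum at $y_n+\lambda_nw$. Pass to a subsequence that attains the limit superior and along which $f_z(x_n,z)\to p'$. Then $p'\in K(z)$. The quotient in (ii) is at most

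$$
\frac{f(x_n,y_n+\lambda_nw)-f(x_n,y_n)}{\lambda_n}+\lambda_n,
$$

which converges to $p'\cdot w$. This proves (ii), and together with (5) it proves (i).

For (iii), let $h_n=y_n+\lambda_nw-z$. Then $V(z+h_n)\le f(x_n,z+h_n)+\lambda_n^2\le V(z)+p'\cdot h_n+o(|h_n|)$. Comparison with (5) gives $p'\cdot u\ge q\cdot u$ for all $q\in K(z)$. *Q.E.D.*

We now describe how the motion of the state restricts $K(z)$.

DEFINITION: A vector $\ell$ is *crossed* at $z$ if there is an $\varepsilon>0$ with the following property. For every $r>0$ there is an $\eta>0$ such that, under every control, $Z_t(z)-z$ enters the set

$$
G=\{h:\ \ell\cdot h+\varepsilon|h|<-\eta,\ |h|<r\}
$$

before time $r$ with probability at least $\varepsilon$. The set of vectors that are not crossed is denoted by $N(z)$.

Thus $\ell$ is crossed if the state moves at once, and at a definite angle, to the negative side of the hyperplane normal to $\ell$. The zero vector always belongs to $N(z)$.

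THEOREM 1: *Suppose that the payoffs are $C^1$ and that Assumptions A and B hold.*

(i) *If $V(z)=\Omega(z)$ and $\ell\cdot v\le0$ for all $\ell\in N(z)$, then $V'(z;v)=\Omega_z(z)\cdot v$.*

(ii) *If $v$ is orthogonal to $N(z)$, then $V'(z;v)=-V'(z;-v)$.*

(iii) *If $N(z)=\{0\}$, then $V$ is differentiable at $z$. If this holds for all $z$, then $V$ is continuously differentiable.*

PROOF: Write $K=K(z)$. Let $p$ be an exposed point of $K$, that is, the unique maximizer of $p\cdot w$ on $K$ for some unit vector $w$. If $V(z)=\Omega(z)$, suppose also that $p\ne\Omega_z(z)$. We show that

$$
p-q\in N(z)\quad\text{for all } q\in K.\tag{6}
$$

Suppose instead that $\ell=p-q$ is crossed, with constant $\varepsilon$. Any smaller constant also works, so if $V(z)=\Omega(z)$ we may assume $|\Omega_z(z)-p|\ge\varepsilon$. Let $m=p\cdot w=V'(z;w)$. Choose $c>0$ such that $p'\cdot w\le m-2c$ whenever $p'\in K$ and $|p'-p|\ge\varepsilon$.

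We claim that there is an $r_0>0$ such that, for each $\eta>0$, the following inequalities hold for all sufficiently small $\lambda>0$ and all $y$ with $|y-z|\le r_0$:

$$
V(y+\lambda w)-V(y)\le\lambda(m+c\varepsilon/2),\tag{7}
$$

$$
V(y+\lambda w)-V(y)\le\lambda(m-c)\quad\text{if }\ \ell\cdot(y-z)+\varepsilon|y-z|\le-\eta,\tag{8}
$$

$$
\Omega(y+\lambda w)-V(y)\le\lambda(m-c).\tag{9}
$$

Inequality (7) follows from Lemma 2(ii).

If (8) failed for every $r_0$, there would be violations with $y_n\to z$ and $\lambda_n\le\eta_n/n\le|\ell||y_n-z|/n$. Along a subsequence, the directions of $y_n-z$ converge to some $u$ with $\ell\cdot u\le-\varepsilon$. Every maximizer $p'$ of $p'\cdot u$ on $K$ satisfies $(p'-p)\cdot u\ge(q-p)\cdot u\ge\varepsilon$, and hence $p'\cdot w\le m-2c$. This contradicts Lemma 2(iii).

If $V(z)=\Omega(z)$, then (9) follows from $V\ge\Omega$, the continuity of $\Omega_z$, and $\Omega_z(z)\cdot w\le m-2c$. If $V(z)>\Omega(z)$, its left side is below a negative constant when $r_0$ and $\lambda$ are small. This proves the claim.

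Take $r\le r_0$, with the corresponding $\eta$ and $G$. Given a plan $x=(a,\tau)$, let $\sigma$ be the smaller of $r$ and the first entry time of $Z_t(z)-z$ into $G$. Then $P(\sigma<r)\ge\varepsilon$. Put

$$
\theta=\min\{\sigma,\tau\},\qquad Y=Z_\theta(z),\qquad Y'=Z_\theta(z+\lambda w).
$$

Let $U=\Omega$ on $\{\tau\le\sigma\}$ and $U=V$ otherwise. Let $\Lambda$ be a common Lipschitz constant of $\pi$, $\Omega$, and $V$. Apply the first inequality of (4) at $z+\lambda w$ and the second at $z$. Using (2), we obtain

$$
\begin{aligned}
f(x,z+\lambda w)-V(z)&\le\Lambda r\lambda+E\big[e^{-\rho\theta}(U(Y')-V(Y))\big]\\
&\le\Lambda\lambda\big(r+B\lambda+E|J_\theta(z)-I|\big)+E\big[e^{-\rho\theta}(U(Y+\lambda w)-V(Y))\big].
\end{aligned}
$$

For small $\lambda$, we have

$$
U(Y+\lambda w)-V(Y)\le\lambda\Big(m+\frac{c\varepsilon}{2}-c\,1_{\{\sigma<r\}}+(2\Lambda+c)1_{\{|Y-z|>r_0\}}\Big).
$$

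When $|Y-z|>r_0$, this follows from $U\le V$ and the Lipschitz bound. When $|Y-z|\le r_0$, it follows from (9) if $\tau\le\sigma$, from (8) if $\sigma<\min\{\tau,r\}$, and from (7) in the remaining case.

The expression in parentheses is bounded, so removing the discount factor changes its expectation by $O(r)$. Now take the supremum over plans, divide by $\lambda$, and let $\lambda\to0$. By (3),

$$
m\le m-c\varepsilon/2+o(1)\quad\text{as } r\to0.
$$

This contradiction proves (6).

Let $q_0=\Omega_z(z)$ if $V(z)=\Omega(z)$, and let $q_0$ be any point of $K$ otherwise. By (6), $p-q_0\in N(z)$ for every exposed point $p$. A compact convex set in $\mathbb R^d$ is the closed convex hull of its exposed points (Rockafellar (1970, Section 18)). Hence $K-q_0$ lies in the closed convex hull of $N(z)$, and (i) and (ii) follow from Lemma 2(i).

If $N(z)=\{0\}$, then $V'(z;\cdot)$ is linear, and the Lipschitz function $V$ is differentiable at $z$. If this holds everywhere, Lemma 2(ii), applied to $w$ and $-w$, gives continuity of the gradient. *Q.E.D.*

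Holding a stopping time fixed while varying the initial state is a standard device, used for example by De Angelis and Peskir (2020). Caffarelli, Ros-Oton, and Serra (2017) combine convexity of blow-up limits with an equation for their derivatives, which is an analytic relative of the argument above.

For the rest of this section we consider *Markov stopping problems*. There is a single control, and $Z$ is strong Markov: given the history up to a finite stopping time $\sigma$, the subsequent path has the law of $Z(y)$ with $y=Z_\sigma$. Assumption B then holds automatically.[4] The next result constructs a kink from any smooth surface that the process may fail to cross at once.

THEOREM 2: *Consider a Markov stopping problem satisfying Assumption A. Suppose that $\psi\in\mathcal C$, that $\psi(z)=0$, and that with positive probability*

$$
\psi(Z_t(z))\ge|Z_t(z)-z|^2\quad\text{for all sufficiently small } t.\tag{10}
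$$

*Then there is an $\Omega\in\mathcal C$ such that, with $\pi=0$, we have $V(z)=\Omega(z)$ and $V\ge\Omega+\psi$ everywhere.*

PROOF: Let $T$ be the first exit time of $Z(z)$ from the compact set $F=\{y:\psi(y)\ge|y-z|^2\}$. By (10), there is a $\delta\in(0,1)$ with $E[e^{-\rho T}]\le\delta$. Choose a modulus for which $\psi$ has a type $(c_1,c_2)$, and set

$$
A_0=\frac{\sup|\psi|}{1-\delta},\qquad A_1=\frac{c_1}{1-\delta^{1/2}},\qquad A_2=\frac{c_2+(B+2)A_1}{1-\delta^{1/4}}.
$$

Let $\mathcal G\subset\mathcal C$ consist of the functions of type $(A_1,A_2)$ that are bounded by $A_0$. This set is convex. By the Arzelà–Ascoli theorem, applied to the functions and their gradients, it is compact under locally uniform convergence. Define

$$
P_\tau g(y)=E[e^{-\rho\tau}g(Z_\tau(y))],\qquad V_g=\sup_\tau P_\tau g,\qquad W(g)=\sup_{\tau\ge T}P_\tau g(z).
$$

By Lemma 1, $P_\tau g-\psi\in\mathcal G$ whenever $g\in\mathcal G$ and $\tau\ge T$. Consider the correspondence

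$$
\Phi(g)=\{\tilde g\in\mathcal G:\ \tilde g+\psi\le V_g,\ \ \tilde g(z)=W(g)\}.
$$

Its values are convex. They are also nonempty: choose $\tau_n\ge T$ with $P_{\tau_n}g(z)\to W(g)$, and take a limit point of $P_{\tau_n}g-\psi$.

If $g_n\to g$ in $\mathcal G$, then $E[\sup_te^{-\rho t}|g_n-g|(Z_t(y))]\to0$ for each $y$, because paths are bounded on bounded time intervals. Thus $V_g(y)$ and $W(g)$ are continuous in $g$, and $\Phi$ has a closed graph. A correspondence with nonempty convex values and a closed graph, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg (1952)). Let $\Omega$ be one. Then $V\ge\Omega+\psi$ and $\Omega(z)=W(\Omega)$.

Suppose that $V(z)>\Omega(z)$. Since $V-\Omega\ge\psi>0$ on $F\setminus\{z\}$, we then have $V-\Omega\ge c$ on $F$ for some $c>0$. By (4) with $\sigma=\infty$, every stopping time satisfies

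$$
V(z)-P_\tau\Omega(z)\ge c\,E\big[e^{-\rho\tau}1_{\{\tau<T\}}\big].
$$

The expectation therefore vanishes along a maximizing sequence. Replacing $\tau$ by $\max\{\tau,T\}$ changes the payoff by at most $2A_0$ times this expectation. Hence $V(z)=W(\Omega)=\Omega(z)$, a contradiction. *Q.E.D.*

To join the two theorems, we show that every uncrossed vector is the gradient of a function satisfying (10). Write $\xi_t=Z_t(z)-z$.

DEFINITION: A unit vector $u$ is an *initial direction* at $z$ if, for each $\varepsilon>0$, with positive probability there are arbitrarily small $t>0$ such that $\xi_t\neq0$ and $\big|\xi_t/|\xi_t|-u\big|<\varepsilon$. The closed convex cone generated by the initial directions is denoted by $C(z)$. If there are none, $C(z)=\{0\}$.

LEMMA 3: *In a Markov stopping problem satisfying Assumption A,*

$$
N(z)=\{\ell:\ \ell\cdot u\ge0\ \text{ for all } u\in C(z)\}.
$$

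*For each unit vector $\ell\in N(z)$, there is a $\psi\in\mathcal C$ satisfying* (10) *with $\psi(z)=0$ and $\psi_z(z)=\ell$.*

PROOF: Membership of $\ell$ in either set is equivalent to

$$
\lim_{s\to0}P\big(\ell\cdot\xi_t<-\varepsilon|\xi_t|\text{ for some } t\le s\big)=0\quad\text{for every }\varepsilon>0.\tag{11}
$$

Indeed, a crossed vector violates (11). Conversely, if (11) fails, then with some probability $\varepsilon'>0$ the inequality in it holds at arbitrarily small times. On that event, for each $r$, the path enters $G$ before time $r$ once $\eta$ is small enough. So $\ell$ is crossed, with constant $\min\{\varepsilon,\varepsilon'/2\}$.

Likewise, an initial direction $u$ with $\ell\cdot u<0$ violates (11). If there is no such direction, the compact set of unit vectors with $\ell\cdot u\le-\varepsilon$ is covered by finitely many neighborhoods, each almost surely avoided at small times. This gives (11).

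The construction of $\psi$ must allow for returns of the process to $z$. It has three steps.

*Step 1.* Let $\ell'\in N(z)$ be a unit vector and let $\varepsilon\in(0,1)$. Suppose that stopping times $\sigma_n$ satisfy $\xi_{\sigma_n}\ne0$ and $\ell'\cdot\xi_{\sigma_n}\ge\varepsilon|\xi_{\sigma_n}|$ almost surely on $\{\sigma_n<\infty\}$. Let $\mathcal E$ be the event that $\sigma_n$ is eventually finite, that $\xi_{\sigma_n}\to0$, and that for each $s>0$,

$$
\inf\{|\xi_t|:\ \sigma_n\le t<\sigma_n+s\}=0\quad\text{for all large } n.
$$

We show that $P(\mathcal E)=0$.

Take $h$ with $0<|h|\le s$ and $\ell'\cdot h\ge\varepsilon|h|$. Let $\theta$ be the smaller of $s$ and the first time that $|Z_t(z+h)-z|<\varepsilon|h|/4$. By (2), (3), and Markov's inequality,

$$
|Z_\theta(z+h)-Z_\theta(z)-h|\le\varepsilon|h|/4
$$

with probability tending to one as $s\to0$, uniformly in $h$. When this inequality holds and $\theta<s$, we have $|\xi_\theta+h|\le\varepsilon|h|/2$, and therefore $\ell'\cdot\xi_\theta<-\varepsilon|\xi_\theta|/4$. By (11), $P(\theta<s)\le\kappa(s)$, where $\kappa(s)\to0$ and $\kappa$ does not depend on $h$. The strong Markov property at $\sigma_n$ and Fatou's lemma now give $P(\mathcal E)\le\kappa(s)$ for every $s$.

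*Step 2.* We claim that for some $t_0>0$, with positive probability,

$$
R(\varepsilon)\equiv\inf\{|\xi_t|:\ t\le t_0,\ \ell\cdot\xi_t<-\varepsilon|\xi_t|\}>0\quad\text{for all }\varepsilon>0.\tag{12}
$$

Suppose first that for some $t_0$, with positive probability, $\inf_{[s,t_0]}|\xi|>0$ for every $s\in(0,t_0)$. Then (12) follows from (11).

Otherwise, almost surely, every interval $(0,t_0]$ contains a compact interval on which $\inf|\xi|=0$. Apply Step 1 with $\ell'=\ell$, taking $\sigma_n$ to be the first entry time of $\xi$ into $\{h:\ell\cdot h>\varepsilon|h|+1/n\}$. If $\sigma_n\to0$, then $\mathcal E$ occurs. Hence $P(\sigma_n\to0)=0$ for each $\varepsilon$, which says that $-\ell$ also satisfies (11).

Now apply Step 1 with $\ell'=-\ell$, taking $\sigma_n$ to be the first entry time into $\{h:\ell\cdot h<-\varepsilon|h|,\ |h|<1/n\}$. By (11) and the strong Markov property, $\xi_{\sigma_n}\ne0$ almost surely on $\{\sigma_n<\infty\}$. These times are nondecreasing, and $\mathcal E$ occurs if they are bounded. Hence $\sigma_n\to\infty$ almost surely, which gives (12) with $t_0=1$.

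*Step 3.* By (12), we can choose numbers $r_j$ decreasing strictly to zero such that, with positive probability, $R(2^{-j})\ge r_j$ for all $j\ge1$. Let $\varphi$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(r_{j+1})=2^{-j}$ for $j\ge0$. On that event, $\ell\cdot\xi_t\ge-|\xi_t|\varphi(|\xi_t|)$ for all $t\le t_0$. Take $\psi$ to be a compactly supported, continuously differentiable function with

$$
\psi(z+h)=\ell\cdot h+\int_0^{2|h|}\varphi(s)\,ds+|h|^2\quad\text{for }|h|\le1.
$$

It satisfies (10). *Q.E.D.*

THEOREM 3: *Consider the stopping problems for a strong Markov process satisfying Assumption A, and fix $z,v\in\mathbb R^d$.*

(i) *The smooth pasting condition $V'(z;v)=\Omega_z(z)\cdot v$ holds for all $C^1$ payoffs with $V(z)=\Omega(z)$ if and only if $-v\in C(z)$.*

(ii) *$V$ has a two-sided derivative at $z$ along $v$ for all $C^1$ payoffs if and only if both $v$ and $-v$ belong to $C(z)$.*

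(iii) *$V$ is differentiable at $z$ for all $C^1$ payoffs if and only if $C(z)=\mathbb R^d$. If this holds at every state, $V$ is continuously differentiable.*

PROOF: Sufficiency follows from Theorem 1 and the formula for $N(z)$ in Lemma 3.

Suppose that $-v\notin C(z)$. By separation, there is a unit vector $\ell\in N(z)$ with $\ell\cdot v>0$. Lemma 3 and Theorem 2 give a payoff with $V(z)=\Omega(z)$ and $V\ge\Omega+\max\{\psi,0\}$, where $\psi_z(z)=\ell$. Then

$$
V'(z;v)\ge\Omega_z(z)\cdot v+\ell\cdot v,\qquad V'(z;-v)\ge-\Omega_z(z)\cdot v.
$$

So smooth pasting fails in the direction $v$, and there is no two-sided derivative along $v$. This proves necessity in all three parts. *Q.E.D.*

Some smoothness of the dynamics is needed for such a result. Peskir (2007) gives a regular one-dimensional diffusion, with a nondifferentiable scale function, for which smooth pasting fails.

---

[3] Part (i) is a version of the theorem of Danskin (1967) and of Milgrom and Segal (2002, Theorem 3). Parts (ii) and (iii) are familiar from convex analysis; see Rockafellar (1970, Section 24).

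[4] If stopping is restricted to multiples of $2^{-n}$ and to $\infty$, the value function satisfies the discrete Bellman equation, which gives the supermartingale property on that grid. These value functions increase to $V$ by right-continuity of the paths. The property passes to $V$ at dyadic times, and then to all times by right-continuity.

## 3. APPLICATIONS

We now verify the assumptions and describe the cone in several settings. One observation is used repeatedly. Suppose that $\xi_{t_n}/r_n$ converges in distribution for some $t_n\downarrow0$ and $r_n>0$. Then the support of the limit lies in $C(z)$. Indeed, any open cone that meets the support contains $\xi_{t_n}$ with probability bounded away from zero for large $n$. It therefore contains infinitely many of these points with positive probability.

### 3.1. *Lévy Processes*

Let $Z_t(z)=z+L_t$, where $L$ is any Lévy process in $\mathbb R^d$. Assumption A holds with $J=I$ for every $\rho>0$, and the cone $C$ does not depend on $z$.

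In this setting, if $\psi$ in Theorem 2 is infinitely differentiable with compact support, then $\Omega$ can be chosen with bounded derivatives of all orders. To see this, add to the definition of $\mathcal G$ the constraints $\sup|D^kg|\le\sup|D^k\psi|/(1-\delta)$ for all $k$. The resulting set is still compact and convex, and it is preserved by $g\mapsto P_\tau g-\psi$ for $\tau\ge T$.

COROLLARY 1: *For any Lévy process in $\mathbb R^d$ and any $\rho>0$, $V$ is continuously differentiable for all $C^1$ payoffs if and only if $C=\mathbb R^d$.*

*When $d=1$, let $\nu$ be the Lévy measure. The condition then holds exactly when either $L$ has unbounded variation, or $L$ has bounded variation, zero drift, infinite Lévy measure, and*

$$
\int_{(0,1)}\frac{y\,\nu(dy)}{\int_0^y\nu((-\infty,-s))\,ds}=\int_{(-1,0)}\frac{|y|\,\nu(dy)}{\int_0^{|y|}\nu((s,\infty))\,ds}=\infty.
$$

*In all other one-dimensional cases, smooth pasting fails for some infinitely differentiable payoff.*

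PROOF: The first statement is Theorem 3(iii). When $d=1$, $C=\mathbb R$ means that $L$ enters each open half-line immediately. The stated alternatives are the known criterion for this property; see Bertoin (1997) and Kyprianou (2014, Theorem 6.5). If, say, $L_t\ge0$ for all small $t$, then (10) holds at $z=0$ with $\psi(h)=h+h^2$ near zero. *Q.E.D.*

Alili and Kyprianou (2005) obtained the corresponding one-sided criterion for the put, and Mordecki and Oliú Eguren (2019) studied smooth pasting in problems with two thresholds. Corollary 1 allows any stopping region and any dimension.

For example, $C=\mathbb R^d$ for every isotropic Lévy process that is not compound Poisson, since its set of initial directions is nonempty and invariant under orthogonal maps. The payoff class also accommodates a perpetual put on a basket of assets with log prices $z$. That payoff is the positive part of a function in $\mathcal C$, and when $\pi=0$, taking the positive part does not change $V$.

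One might try to use the one-dimensional criterion in higher dimensions by applying it to each projection $\ell\cdot L$. The following example shows that this is not sufficient.

EXAMPLE 1: Let $L^1$ and $L^2$ be independent symmetric stable processes on $\mathbb R$, with indices $1/5$ and $1/2$. Every nonzero projection of $L=(L^1,L^2)$ is symmetric with infinite Lévy measure, so it enters both half-lines immediately.

The stable tail bound gives

$$
P\Big(\sup_{t\le2s}|L^1_t|>s^{9/2}\Big)=O(s^{1/10}).
$$

The Green function of $L^2$ is proportional to $|y|^{-1/2}$, so $|L^2_t|^{-1/2}$ is a supermartingale for $t>0$. Hence

$$
P\Big(\inf_{t\ge s}|L^2_t|<s^{9/4}\Big)\le s^{9/8}E|L^2_s|^{-1/2}=O(s^{1/8}).
$$

Taking $s=2^{-n}$ and applying the Borel–Cantelli lemma, we find that almost surely $|L^1_t|\le|L^2_t|^2$ for all small $t$. Thus (10) holds at $z=0$ with $\psi(h)=h_1+2|h|^2$ near zero. By Theorem 2, smooth pasting fails for a payoff with bounded derivatives of all orders.

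A difference in the sizes of the components does not by itself cause this failure.

EXAMPLE 2: In Example 1, replace $L^2$ by a Brownian motion, which is typically larger still at small times. Since $L_t/\sqrt t$ converges in distribution to a Gaussian on the second axis, $(0,\pm1)\in C$. The Brownian motion has zeros accumulating at time zero. By independence, $L^1$ has each sign with probability $1/2$ at each term of a sequence of such zeros. So $(\pm1,0)\in C$ as well, and $V$ is continuously differentiable for all $C^1$ payoffs.

Theorem 3 also treats time-dependent payoffs, by taking $(t,L_t)$ as the state. Let $L$ be one-dimensional. If it has unbounded variation, then $\limsup L_t/t=\infty$ and $\liminf L_t/t=-\infty$ as $t\to0$. If it has bounded variation, $L_t/t$ converges to the drift (Sato (1999, Theorems 47.1 and 43.20)). By Theorem 3(ii), the value is differentiable in the space variable for all $C^1$ payoffs of time and space exactly when $L$ has unbounded variation.

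### 3.2. *Stable Processes*

A Lévy process is strictly stable with index $\beta\in(0,2]$ if $(L_{ct})$ and $(c^{1/\beta}L_t)$ have the same law for every $c>0$. For these processes, the argument of Theorem 1 can be repeated at every scale to give a modulus of continuity for the gradient.

COROLLARY 2: *Let $L$ be strictly stable. Then $C$ is the closed convex cone generated by the support of $L_1$. If $C\ne\mathbb R^d$, smooth pasting fails for some infinitely differentiable payoff. If $C=\mathbb R^d$, there is an $\alpha>0$, depending only on $L$, such that $V_z$ is $\alpha$-Hölder continuous for all $C^1$ payoffs with Lipschitz gradients.*

PROOF: The support lies in $C$ by the observation above, and by scaling the process never leaves the closed convex cone that the support generates. If $C\ne\mathbb R^d$, then for some $\ell\neq0$ we have $\ell\cdot L_t\ge0$ for all $t$. Theorem 2 then applies with $\psi(h)=\ell\cdot h+|h|^2$ near zero.

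Suppose that $C=\mathbb R^d$, so that $V$ is continuously differentiable. Let $\Lambda$ be a common Lipschitz constant of the gradients $f_z(x,\cdot)$, which include $\Omega_z$. Then $V+\Lambda|\cdot|^2/2$ is convex, so

$$
(V_z(y+h)-V_z(y))\cdot h\ge-\Lambda|h|^2.\tag{13}
$$

Define $D(s)=\sup\{|V_z(y)-V_z(y')|:|y-y'|\le s\}$. For $r\le1$, put $t=r^\beta$ and $S=\sup_{s\le t}|L_s|/r$. By scaling and compactness of the sphere, there is an $\varepsilon\in(0,1/2)$ such that

$$
H=\{\ell\cdot L_t<-2\varepsilon r,\ \ 1+S<1/\varepsilon\}
$$

has probability at least $\varepsilon$ for every $r$ and every unit vector $\ell$.

Take $|y-y'|\le\varepsilon r$ with $p=V_z(y)\ne q=V_z(y')$, and let $\ell=(p-q)/|p-q|$. After exchanging $y$ and $y'$ if necessary, we have

$$
\ell\cdot\big(\Omega_z((y+y')/2)-q\big)\le|p-q|/2.\tag{14}
$$

The first entry time $\tau$ of $y+L$ into $\{V=\Omega\}$ is optimal at $y$ (Peskir and Shiryaev (2006, Chapter I)). Let $\theta=\min\{\tau,t\}$. The second inequality of (4) holds at all initial states, with equality at $y$. Differentiating it at $y$ gives $p=E[V_z(y+L_\theta)]+O(t)$. Writing $Q=V_z(y+L_\theta)-q$, we therefore have

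$$
|p-q|=E[\ell\cdot Q]+O(r^\beta),\qquad|Q|\le D(r(1+S)).
$$

On $H\cap\{\tau\ge t\}$, the direction $u$ of $y+L_t-y'$ satisfies $\ell\cdot u\le-\varepsilon^2$, and (13) gives $Q\cdot u\ge-\Lambda r/\varepsilon$. Splitting $\ell$ into its components along and orthogonal to $u$ yields

$$
\ell\cdot Q\le(1-\varepsilon^4/2)|Q|+\Lambda r/\varepsilon.
$$

On $H\cap\{\tau<t\}$, we have $V_z=\Omega_z$ at $y+L_\theta$, so (14) yields $\ell\cdot Q\le D(r)/2+\Lambda r/\varepsilon$. Hence, for a constant $\Lambda'$,

$$
|p-q|\le E\big[(1-\tfrac12\varepsilon^41_H)\,D(r(1+S))\big]+\Lambda'r^{\min\{\beta,1\}}.\tag{15}
$$

The law of $S$ does not depend on $r$ and has finite moments of order below $\beta$. We can therefore choose $\alpha\in(0,\min\{\beta,1\})$ so small that $E(1+S)^\alpha-\varepsilon^5/2<\varepsilon^\alpha$. For a large constant $\Gamma$, the bound $D(s)\le\Gamma s^\alpha$ holds for all $s\ge\varepsilon$. If $\Gamma$ is large enough, (15) shows that whenever this bound holds for all $s\ge r$, it also holds at $s=\varepsilon r$. By induction it holds for all $s>0$. *Q.E.D.*

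The papers on jump processes cited in footnote 2 obtain sharper exponents under further restrictions on the jumps. Corollary 2 allows every strictly stable process, including those whose Lévy measure is both asymmetric and singular.

### 3.3. *Jump Diffusions*

Let $W$ be a Brownian motion, and let $\tilde\mu$ be an independent compensated Poisson measure with intensity $dt\,\nu(d\zeta)$. Suppose that

$$
dZ_t=b(Z_t)\,dt+\Sigma(Z_t)\,dW_t+\int\gamma(Z_{t-},\zeta)\,\tilde\mu(dt,d\zeta).
$$

COROLLARY 3: *Suppose that $b$ and $\Sigma$ have bounded first and second derivatives. Suppose that $\gamma(0,\zeta)$ and the first two derivatives of $\gamma(\cdot,\zeta)$ are bounded by $k(\zeta)$, where $\int(k^2+k^4)\,d\nu<\infty$. Then Theorem 3 applies for all sufficiently large $\rho$. Moreover, $C(z)$ contains the range of $\Sigma(z)$.*

PROOF: The equation has a unique solution, which is strong Markov (see Applebaum (2009, Chapter 6)). Let $J$ solve the linearized equation with $J_0=I$. Put $\Delta_t=Z_t(z+h)-Z_t(z)$ and $R_t=\Delta_t-J_th$.

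The coefficients of the equations for $\Delta$ and $R$ are bounded by constant multiples of $|\Delta|$ and $|R|+|\Delta|^2$, respectively, with a factor $k(\zeta)$ in the jump terms. By Itô's formula, there is a constant $c$ such that the drifts of $|\Delta|^2$, $|\Delta|^4$, and $|R|^2$ are at most $c|\Delta|^2$, $c|\Delta|^4$, and $c(|R|^2+|\Delta|^4)$. For $\rho\ge2c$, the processes $e^{-\rho t}|\Delta_t|^2$ and $e^{-\rho t}(|R_t|^2+|\Delta_t|^4)$ are therefore nonnegative supermartingales. This gives (2) with $B=1$. Condition (3) follows from right-continuity and $E\sup_{t\le1}|J_t|<\infty$.

Finally, $\xi_t/\sqrt t$ converges in distribution to $\Sigma(z)W_1$. The jump term vanishes in this limit, as one sees by dividing the marks into a set of finite measure and a set on which $\int k^2d\nu$ is small. *Q.E.D.*

Differentiability along the range of the diffusion matrix is known for semiconvex value functions of diffusions; see Federico, Ferrari, and Rosestolato (2025). Theorem 3 identifies all the directions in which differentiability is guaranteed for $C^1$ payoffs, including those supplied by jumps.

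### 3.4. *Dynamic Programming without Concavity*

Let the action set $A$ be arbitrary, let $L$ be a Lévy process, and suppose that

$$
dZ_t=b(a_t,Z_t)\,dt+dL_t.
$$

Give $A$ the $\sigma$-algebra generated by the functions $b(\cdot,z)$ and $\pi(\cdot,z)$. The controls are all progressively measurable functionals of the path of $L$. A problem without termination is included by taking $\Omega$ to be a sufficiently negative constant.

COROLLARY 4: *Suppose that $b$ is bounded, that its first two derivatives in $z$ are bounded by $c$ uniformly in the action, and that $\rho\ge4c$. Suppose also that for each unit vector $\ell$ there is an $\varepsilon>0$ such that*

$$
\liminf_{t\to0}\frac{\ell\cdot L_t+\varepsilon|L_t|}{t}=-\infty\quad\text{almost surely}.\tag{16}
$$

*Then $V$ is continuously differentiable for all $C^1$ payoffs. When $d=1$, this conclusion holds for all such $A$ and $b$ if and only if $L$ has unbounded variation.*

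PROOF: In the notation of the preceding proof, Gronwall's inequality gives $|\Delta_t|\le e^{ct}|h|$, $|R_t|\le e^{2ct}|h|^2$, and $|J_t-I|\le e^{ct}-1$ along every path. Also, $|\xi_t-L_t|\le\bar bt$, where $\bar b=\sup|b|$. These bounds give Assumption A.

For Assumption B, partition $\mathbb R^d$ into countably many small cells and select a nearly optimal plan for each. Follow a given control until time $t$, and then apply the plan for the current cell to the subsequent increments of $L$. Since the objective functions have a common Lipschitz constant, this shows that $E[M_t]\le V(z)$. Fixing the path of $L$ up to an earlier time turns a control into a control for the later increments. The same inequality therefore holds conditionally, and $M$ is a supermartingale.

Now fix a unit vector $\ell$, and take $\varepsilon\le1/2$ in (16). Under every control,

$$
\ell\cdot\xi_t+\varepsilon|\xi_t|\le\ell\cdot L_t+\varepsilon|L_t|+2\bar bt.
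$$

For each $r$, almost surely the right side is negative at some $t<r$ with $|L_t|+\bar bt<r$. For some $\eta>0$, it is below $-\eta$ at such a time with probability at least $1/2$. This event does not depend on the control, so $\ell$ is crossed. The same is then true of its positive multiples, and Theorem 1(iii) applies.

When $d=1$, unbounded variation implies (16) with $\varepsilon=1/2$, by the result on $L_t/t$ quoted in Section 3.1. If $L$ has bounded variation, take a single action and a constant $b$ that makes the total drift nonzero. Corollary 1 then gives a stopping problem with a kink. *Q.E.D.*

In any dimension, scaling and Blumenthal's zero-one law show that (16) holds for strictly stable processes with full support and index at least one.

Benveniste and Scheinkman (1979) and Milgrom and Segal (2002, Corollary 3) obtain differentiability from concavity. Without concavity, Clausen and Strub (2020) obtain it at optimally chosen interior states. Under the conditions of Corollary 4, the noise gives differentiability at every state.

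## 4. CONCLUSION

The envelope theorem for arbitrary choice sets shows that, when the objective functions are uniformly smooth, a kink can arise only from a tie between plans with different marginal values. In a dynamic problem, the motion of the state limits which ties are possible. For Markov stopping problems with smooth dynamics and $C^1$ payoffs, Theorem 3 describes that limit exactly through the cone of initial directions. Whether smooth pasting is guaranteed can therefore be decided before the problem is solved.

Two restrictions remain. First, when the dynamics depend on the state, we require discounting strong enough to offset the sensitivity to initial conditions. Second, the general necessity result allows the payoff to be any function in $\mathcal C$. For smoother payoffs the condition is still sufficient, and we have shown that it is still necessary for differentiability when the process is a one-dimensional Lévy process or a strictly stable one. We have not determined the exact condition for smoother payoffs in general.
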